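# A Critical Spread Factor for the Growth Rate of Micro-Colonies in a Bacterial Network Formation Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network formation game of Canzian, Zhao, Wong and van der Schaar, a high type bacterium joins a micro-colony only where the resources, discounted by a spread factor $\delta$ per link, cover its cost. We ask whether raising this cost lowers the exponential growth rate of a micro-colony that has started to recruit. We answer for complete information, any concave signaling mechanism, and an unlimited supply of high type bacteria. The growth rate exists and does not depend on the initial micro-colony. It is below the cost-free rate if and only if the cost-to-benefit ratio exceeds $1/(1-\delta)$ and $\delta$ is below an explicit value $\delta_c$. For uniform meetings, $\delta_c=0.5671\ldots$ is the root of $\delta e^\delta=1$. As the cost tends to infinity, the rate converges to a positive limit, which we compute exactly. The same rate determines the duration of the recruitment phase in a large finite population with a fixed number of low type bacteria, when high type singletons cannot pair.

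## I. Introduction

Surface-bound bacteria secrete polysaccharides that help them gather into *micro-colonies*, the precursors of biofilms [1]. Canzian, Zhao, Wong and van der Schaar [2] describe this process as a game. *Low type* bacteria link at no cost. *High type* bacteria pay a cost, and link only where enough resources reach them. Resources lose a factor $\delta$, the *spread factor*, along each link.

The analysis in [2] concerns whether all bacteria eventually join micro-colonies, and a large cost can prevent this. A treatment, however, may arrive after some micro-colony has already begun to attract high type bacteria. In this work we ask: *can a large cost still slow it down, and by how much?*

One might expect the growth rate to vanish as the cost increases, since each newcomer must wait for more neighbors before anyone will link to it. We show that this does not happen. The old part of the micro-colony accumulates resources exponentially fast. The region where linking pays off therefore expands at least linearly, at a speed that no cost can push below a fixed positive value.

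We assume complete information, a concave signaling mechanism, and an unlimited supply of high type bacteria. Let $\theta$ be the ratio between the cost paid and the benefit supplied by a high type bacterium, and let $\alpha$ be the growth rate without costs. Our main contribution is the following.

- A recruiting micro-colony has a deterministic exponential growth rate $\lambda$ (Theorem 1).
- We have $\lambda<\alpha$ if and only if $\theta>1/(1-\delta)$ and $\delta<\delta_c$, for an explicit $\delta_c$ (Theorem 2).
- As $\theta\to\infty$, $\lambda$ decreases to an explicit $\lambda_\infty>0$ (Theorem 3).

For uniform meetings, $\alpha=1$ and the limit has three regimes:

$$
\lambda_\infty=\begin{cases}
2e\,\delta^2\log(1/\delta), & 0<\delta\le 1/e,\\[4pt]
\dfrac{\delta}{\log(1/\delta)}\Big(1+\log\dfrac{\log(1/\delta)}{\delta}\Big), & 1/e\le\delta\le\delta_c=0.5671\ldots,\\[8pt]
1, & \delta_c\le\delta<1.
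\end{cases}\tag{1}
$$

We then return to a finite population of $K$ bacteria, with a fixed number of low types and $\theta>1$. Once recruitment becomes possible, the network stabilizes after $(1+o(1))K\log K/\lambda$ meetings, in probability (Theorem 4).

Section II discusses related works, and Section III describes the model. Section IV studies the cost-free benchmark, and Section V proves the main results. Section VI evaluates them for linear signaling. Section VII concludes.

## II. Related Works

### A. Network formation

The utility in [2] is a variant of the connections model [3], with random meetings as in [4]. The benefit of linking to a bacterium is a weighted form of its decay centrality [5]. In [2], convergence times are studied by simulation only. The sufficient size condition for recruitment given there [2, Proposition 4] assumes a cost that lies inside the range $\theta<1/(1-\delta)$. Our results cover every cost.

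### B. Random growing trees

Without costs, a micro-colony is a preferential attachment tree. Its embedding in a branching process and its growth rate $\alpha$ are classical [6], [7]. So is the method of embedded Galton–Watson processes for counting vertices of a given depth [8], [9], which we use in Lemma 4.

With costs, whether a vertex can recruit depends on the whole tree, and different branches are no longer independent. Recent work treats other departures from degree-based attachment: weights that are a fixed function of depth [10], reinforcement by relatives within a bounded genealogical depth [11], and attachment proportional to eigenvector centrality [12]. These results do not cover a threshold rule with unbounded range, and we know of no earlier result on its growth rate.

Two further ideas are borrowed. Lemma 5 is a bound of the greedy lattice animal type [13], here for dependent weights. The proof of Theorem 2 adapts the drift method for Markov chains [14].

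## III. System Model

### A. The game

We recall the complete information game of [2]. There are $K$ bacteria, initially singleton, of which $K(L)$ have low type. Bacterium $u$ supplies a benefit $f_u\in\{f(L),f(H)\}$ according to its type, where $0<f(L)<f(H)$. A linked bacterium $v$ receives $\sum_{u\ne v}\delta^{d(u,v)-1}f_u$, where the sum runs over its component, $d$ is the graph distance, and $0<\delta<1$. If it has high type, it also pays $c(H)$, however many links it has.

In a *meeting*, a uniformly chosen singleton approaches another bacterium $v$, chosen with probability proportional to $h(\deg v)$. They link if neither loses utility. The *signaling mechanism* $h$ is positive and non-decreasing. Throughout, we assume that $h$ is concave and normalize $h(0)=1$. We set

$$
\theta\triangleq\frac{c(H)}{f(H)},\qquad \kappa\triangleq\log\frac1\delta,\qquad m\triangleq\lim_{k\to\infty}\frac{h(k)}k .
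$$

By concavity, $mk\le h(k)\le 1+(h(1)-1)k$.

Links are never broken [2, Lemma 1]. The micro-colonies are therefore the components with at least two members. They are trees, and the network is *stable* when no singleton remains.

**Definition 1.** The *resource level* of $v$ is
$$C(v)\triangleq\sum_u\delta^{d(u,v)}f_u/f(H),$$
where $u$ ranges over the component of $v$, including $v$. We call $v$ *open* if $C(v)\ge\theta$.

A high type singleton that links to $v$ obtains $f(H)(C(v)-\theta)$, so it agrees exactly when $v$ is open. All other bacteria always agree. An open bacterium stays open.

We use continuous time. When there are $S$ singletons, each of them approaches each other bacterium $v$ at rate $h(\deg v)/S$. The sequence of meetings then has the required law, and a linked bacterium $v$ is approached at total rate $h(\deg v)$. An unlimited supply of high type singletons gives the following process.

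**Definition 2.** A *seed* is a finite micro-colony with an open member. In the *colony process* $(\mathcal M_t)_{t\ge0}$, $\mathcal M_0$ is a seed and each open $v$ acquires a new high type leaf at rate $h(\deg v)$.

The total rate is at most a constant times $|\mathcal M_t|$, so the process does not explode. The degree of an open bacterium tends to infinity, so every member eventually opens.

### B. The reference colony

The *reference colony* starts from one high type root $\varnothing$, which is declared open and is given one extra unit of degree. Otherwise it follows Definition 2.

We label the children of $v$ as $v1,v2,\ldots$, and write $|v|$ for the depth of $v$. We write $u\succeq v$ if $u$ is $v$ or a descendant of $v$, and $u\wedge v$ for the last common ancestor.

Give each label $v$ an independent *clock* $0<X_{v1}<X_{v2}<\cdots$, whose gaps are independent exponentials with rates $h(1),h(2),\ldots$. Let $C_t$ denote resource levels at time $t$. The birth times $B_v$ and opening times $O_v$ satisfy $B_\varnothing=O_\varnothing=0$ and

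$$
B_{vi}=O_v+X_{vi},\qquad O_{vi}=\min\{t\ge B_{vi}:C_t(vi)\ge\theta\}.
$$

The *cost-free birth times* are $T_\varnothing=0$ and $T_{vi}=T_v+X_{vi}$. Clearly,

$$
B_u-B_w\ge T_u-T_w\qquad\text{for }u\succeq w. \tag{2}
$$

Let $\mathcal F_v$ be generated by the clocks of the labels $u\not\succeq v$. No other clock is used before $v$ opens, so $T_v$, $B_v$ and $O_v$ are $\mathcal F_v$-measurable.

We will often use *monotonicity*. Suppose that disjoint colonies are embedded as subtrees of a larger colony, with high types mapped to high types. Degrees and resource levels are at least as large in the larger colony. By thinning its recruitments, we can run the smaller colonies as independent processes that remain disjointly embedded in it. This also works if the larger colony has a smaller $\theta$, or if the smaller ones are reference colonies newly started at open high type members.

**Lemma 1.** After an almost surely finite delay, a colony process contains a running copy of the reference colony. Conversely, after an almost surely finite delay, the reference colony contains a running copy of the colony process from any given seed.

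*Proof.* For the first claim, wait until a high type member is open. For the second, note that every label is eventually born, so the reference colony eventually contains a high type copy of the seed. Apply monotonicity at these stopping times. ∎

It is thus enough to prove almost sure statements about growth rates and diameters for the reference colony. We do so in Sections V-A to V-C.

## IV. The Cost-Free Benchmark

This section concerns only the times $T_v$. We first define the constants in our results, and then prove two estimates.

### A. Characteristic quantities

Let $\Xi(\beta)\triangleq\sum_{i\ge1}e^{-\beta X_i}$, where $(X_i)$ is the clock of the root, and let

$$
\mu(\beta)\triangleq E[\Xi(\beta)]=\sum_{k\ge1}\prod_{i=1}^k\frac{h(i)}{h(i)+\beta}.
$$

By independence,

$$
E\sum_{|v|=n}e^{-\beta T_v}=\mu(\beta)^n. \tag{3}
$$

**Lemma 2.** If $\beta>m$, then $E[e^{s\Xi(\beta)}]<\infty$ for some $s>0$.

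*Proof.* Choose $m'\in(m,\beta)$ and $a>0$ such that $h(k)\le a+m'(k-1)$ for all $k\ge1$. Using these larger rates increases $\Xi(\beta)$.

The resulting clock is a Poisson process with random intensity $Gm'e^{m't}$, where $G$ is gamma distributed with shape $a/m'$ and scale $1$. This is the classical mixed Poisson representation (cf. [15]): given $j$ points up to time $t$, the conditional mean of the intensity is $a+m'j$. For this clock,

$$
E[e^{s\Xi(\beta)}]=E\exp\Big(G\int_0^\infty m'e^{m't}\big(e^{se^{-\beta t}}-1\big)dt\Big)\le E\exp\Big(\frac{Gm'(e^s-1)}{\beta-m'}\Big),
$$

which is finite for small $s$. ∎

Since $h(i)\ge mi$, we have $\mu(m)\ge\sum_k1/(k+1)=\infty$. Being the logarithm of a Laplace transform, $\psi\triangleq\log\mu$ is smooth and strictly convex on $(m,\infty)$, where it decreases from $+\infty$ to $-\infty$. Put

$$
\tau(\beta)\triangleq-\psi'(\beta),\qquad g(\beta)\triangleq\psi(\beta)+\beta\tau(\beta).
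$$

Both are strictly decreasing, since $\tau'=-\psi''$ and $g'=-\beta\psi''$.

**Definition 3.** Let $\alpha$ and $\beta_\delta<\alpha$ solve $\psi(\alpha)=0$ and $\psi(\beta_\delta)=\kappa$. The *front speed* $x$ and the *limiting rate* $\lambda_\infty$ are given by

$$
\frac1x=\max_{m<\beta\le\beta_\delta}\frac{2\kappa-\psi(\beta)}{\beta},\qquad
\lambda_\infty=\min_{m<\beta\le\alpha}\big(\beta+x\psi(\beta)\big). \tag{4}
$$

The *critical spread factor* $\delta_c$ is the solution of

$$
\beta_\delta\,\tau(\alpha)=\log(1/\delta). \tag{5}
$$

The left side of (5) is positive, bounded and increasing in $\delta$, while the right side decreases from $\infty$ to $0$. Hence $\delta_c\in(0,1)$ is unique. Both optima in (4) are attained, because $\psi(\beta)\to\infty$ as $\beta\downarrow m$. Also $0<x\le\beta_\delta/\kappa$.

**Lemma 3.** Let $\beta_1$ be the maximizer and $\beta_2$ the minimizer in (4). Then:

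1. $g(\beta_1)\ge2\kappa$ and $(g(\beta_1)-\kappa)/\tau(\beta_1)=x\kappa$.
2. $\tau(\beta_2)\ge1/x$ and $g(\beta_2)/\tau(\beta_2)=\lambda_\infty>m$.
3. If $\delta\ge\delta_c$, then $\lambda_\infty=\alpha$. If $\delta<\delta_c$, then $\lambda_\infty<\alpha$ and $\tau(\beta_2)=1/x$.

*Proof.* The first objective has derivative $(g(\beta)-2\kappa)/\beta^2$. Hence $g(\beta_1)\ge2\kappa$, with equality unless $\beta_1=\beta_\delta$. Equality gives $\tau(\beta_1)=1/x$, whereas $\beta_1=\beta_\delta$ gives $x=\beta_\delta/\kappa$. Either implies 1.

The second objective is strictly convex, with derivative $1-x\tau(\beta)$. Hence $\tau(\beta_2)\ge1/x$, with equality unless $\beta_2=\alpha$. In both cases $\psi(\beta_2)/\tau(\beta_2)=x\psi(\beta_2)\ge0$, which gives 2.

If $\delta\ge\delta_c$, then $g(\beta_\delta)\ge\kappa+\beta_\delta\tau(\alpha)\ge2\kappa$. Therefore $x=\beta_\delta/\kappa\ge1/\tau(\alpha)$, and $\beta_2=\alpha$. If $\delta<\delta_c$, then $x\le\beta_\delta/\kappa<1/\tau(\alpha)$, and $\beta_2<\alpha$. This gives 3. ∎

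### B. Lineages with a prescribed speed

We use a standard fact, which follows by truncating the offspring law and applying the Kesten–Stigum theorem [16].

**(GW)** If a Galton–Watson process $(Z_n)$ with $Z_0=1$ has offspring mean greater than $e^a>1$, then $\inf_nZ_ne^{-an}>0$ with positive probability. The probability is $1$ if every individual has at least one child.

**Lemma 4.** Let $\beta>m$, $0<\hat g<g(\beta)$ and $\hat\tau>\tau(\beta)$. There is an integer $k\ge1$ with the following property. Call $u\succeq v$ a *successor* of $v$ if $|u|=|v|+k$ and $T_u-T_v\le k\hat\tau$. Let $Z_n(i)$ count the $n$-fold successors of the $i$-th child of the root. Then the variables
$$W_i\triangleq\inf_{n\ge0}Z_n(i)e^{-nk\hat g}$$
are i.i.d., and positive with positive probability.

*Proof.* The $(Z_n(i))_n$ are i.i.d. Galton–Watson processes. Let $\nu$ be the mean measure of a clock. Let $S_k$ be a sum of $k$ independent variables with law $e^{-\beta t-\psi(\beta)}\nu(dt)$, whose mean is $\tau(\beta)$. By the law of large numbers, as $k\to\infty$,

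$$
E[Z_1(i)]=\nu^{*k}[0,k\hat\tau]=E\big[e^{k\psi(\beta)+\beta S_k};\,S_k\le k\hat\tau\big]\ge e^{k(g(\beta)-o(1))}.
$$

Take $k$ large and apply (GW). ∎

### C. Unusually productive branches

Fix $z\in(0,1)$ and $\beta>m$ with $z\mu(\beta)<1$. We measure the productivity of the branch at $w$ by

$$
A_w\triangleq\sum_{u\succeq w}z^{|u|-|w|}e^{-\beta(T_u-T_w)}=1+\sum_ize^{-\beta X_{wi}}A_{wi}. \tag{6}
$$

A *rooted subtree* is a finite nonempty set $R$ of labels that contains the ancestors of its members. Its *length* is $\|R\|\triangleq\sum_{w\in R\setminus\{\varnothing\}}(1+X_w)$. The $A_w$ are unbounded and dependent, but no rooted subtree can collect too many large values.

**Lemma 5.** We have $E[e^{sA_\varnothing}]<\infty$ for some $s>0$. Moreover, there is a constant $J>0$ such that, almost surely,
$$\sup_R\Big(\sum_{w\in R}A_w-J\|R\|\Big)<\infty .$$

*Proof.* Write $\Xi=\Xi(\beta)$ and fix $a>1/(1-z\mu(\beta))$. By Lemma 2, for all small $s>0$,

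$$
e^sE[e^{zas\Xi}]=1+(1+za\mu(\beta))s+O(s^2)\le1+as .
$$

Let $A^{(n)}$ be the sum defining $A_\varnothing$ restricted to depths at most $n$, with $A^{(-1)}=0$. If $E[e^{sA^{(n-1)}}]\le1+as$, then convexity gives $E[e^{rsA^{(n-1)}}]\le1+ras$ for $r\in[0,1]$. Conditioning on the clock of the root in (6), we obtain $E[e^{sA^{(n)}}]\le e^sE[e^{zas\Xi}]\le1+as$. By induction and monotone convergence,

$$
E[e^{sA_\varnothing}]\le1+as\qquad\text{for all small }s>0. \tag{7}
$$

For $w\in R$, let $A^R_w\triangleq1+\sum_{i:\,wi\notin R}ze^{-\beta X_{wi}}A_{wi}$. Summing the inequalities $A_w\le A_w^R+z\sum_{i:\,wi\in R}A_{wi}$ gives

$$
(1-z)\sum_{w\in R}A_w\le\sum_{w\in R}A^R_w. \tag{8}
$$

Let $J_0\ge\beta$. Let $F_n$ be the sum of $\exp(s\sum_{w\in R}A_w^R-J_0\|R\|)$ over rooted subtrees of height at most $n$, with $F_{-1}=0$. Each child of the root lies either outside or inside $R$, so

$$
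F_n\le e^s\prod_i\Big(\exp\big(sze^{-\beta X_i}A_i\big)+e^{-J_0(1+X_i)}F^{(i)}_{n-1}\Big),
$$

where $F_{n-1}^{(i)}$ is the same sum in the branch at $i$. The factors are independent given the clock of the root. Hence, if $E[F_{n-1}]\le2$, then (7) yields

$$
E[F_n]\le e^sE\exp\big((as+2e^{-J_0})\Xi\big).
$$

For small $s$ and large $J_0$, this is at most $2$. Thus $\sup_nF_n$ is almost surely finite. By (8), the claim holds with $J=J_0/(s(1-z))$. ∎

## V. Growth Toward a Stable Network

### A. A floor for the growth rate

We first show that, whatever the cost, the region in which all members are open expands at speed at least $x$. We use one observation about the successors of Lemma 4.

**(S)** Suppose that $B_v\le t$, and that $O_w\le\max\{B_w,t\}$ whenever $|w|<|v|+k$. Then every successor of $v$ is born by time $t+k\hat\tau$.

Indeed, induction along the path from $v$ to a successor gives $B_w\le t+T_w-T_v$.

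**Proposition 1.** For every $\theta$ and every $y\in(0,x)$, there is an almost surely finite $t^*$ such that, for all $v$,
$$O_v\le\max\{B_v,\ t^*+|v|/y\}.$$

*Proof.* Take $\beta$ slightly smaller than $\beta_1$. By Lemma 3, we can choose $\hat g<g(\beta)$ and $\hat\tau>\tau(\beta)$ with

$$
\hat g>2\kappa,\qquad \hat g-\kappa>y\kappa\hat\tau. \tag{9}
$$

Apply Lemma 4. Almost surely there is an $N$ such that $\sum_{i\le N}W_i\ge\theta\delta^{-k-2}$. Put $t_n=X_N+nk\hat\tau$. We show by induction that all $n$-fold successors of the first $N$ children of the root are born by time $t_n$. This is true for $n=0$.

Assume it for $n$. These successors have depth $1+nk$, and there are at least $\theta\delta^{-k-2}e^{nk\hat g}$ of them. Every $v$ present at a time $t\ge t_n$ therefore has

$$
C_t(v)\ge\delta^{|v|+1+nk}\,\theta\delta^{-k-2}e^{nk\hat g}.
$$

Consequently,

$$
O_v\le\max\{B_v,t_n\}\qquad\text{if }|v|\le k+1+nk(\hat g/\kappa-1). \tag{10}
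$$

Since $\hat g>2\kappa$, this covers all depths up to $1+(n+1)k$, and (S) completes the induction.

Finally, given $v$, take $n=\lceil|v|/(yk\hat\tau)\rceil$. By (9), the bound (10) applies, and the claim follows with $t^*=X_N+k\hat\tau$. ∎

*Remark 1.* In this proof the cost enters only through $N$. It changes when the front starts, but not the speed that we obtain.

Next we count the bacteria behind the front.

**Proposition 2.** For every $\theta$, almost surely,
$$\liminf_{t\to\infty}\frac{\log|\mathcal M_t|}t\ge\lambda_\infty,\qquad \liminf_{t\to\infty}\frac{\operatorname{diam}\mathcal M_t}t\ge\frac2{\tau(\beta_2)} .$$

*Proof.* Apply Lemma 4 with $\beta=\beta_2$. Since $\hat\tau>\tau(\beta_2)\ge1/x$, Proposition 1 holds with $y=1/\hat\tau$.

Almost surely, two children $i\ne j$ of the root have $W_i,W_j>0$. Let $t_0=\max\{X_i,X_j,t^*+(k+1)\hat\tau\}$. By (S) and induction, their $n$-fold successors are born by time $t_0+nk\hat\tau$. At that time the size is at least $W_ie^{nk\hat g}$, and the diameter is at least $2nk$. Let $\hat g\uparrow g(\beta_2)$ and $\hat\tau\downarrow\tau(\beta_2)$, and use Lemma 3. ∎

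We can now show that the growth rate is well defined.

**Theorem 1.** There is a constant $\lambda=\lambda(\theta,\delta,h)$ such that, for every seed,
$$\lim_{t\to\infty}\frac{\log|\mathcal M_t|}{t}=\lambda\qquad\text{almost surely.}$$
It is non-increasing in $\theta$, and $\lambda_\infty\le\lambda\le\alpha$.

*Proof.* For every $\beta>0$,

$$
|\mathcal M_t|\le e^{\beta t}\sum_ve^{-\beta B_v}. \tag{11}
$$

By (2) and (3), the sum has finite mean if $\beta>\alpha$. So the upper growth rate is at most $\alpha$.

Let $a(t)$ be the expected number of open members at time $t$, and define $\lambda\triangleq\sup_{t>0}t^{-1}\log a(t)$. Fix $t$. At each time $nt$, start new reference colonies at the open members. By monotonicity, the numbers of open members at these times dominate a Galton–Watson process with mean $a(t)$. Every individual in this process has a child, because the root is open. By (GW), the lower growth rate is almost surely at least $t^{-1}\log a(t)$, and hence at least $\lambda$.

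Conversely, let $\beta>\max\{\lambda,m\}$. Since $O_v$ is independent of the clock of $v$, and $a(t)\le e^{\lambda t}$,

$$
E\sum_ve^{-\beta B_v}=1+\mu(\beta)\,E\sum_ve^{-\beta O_v}=1+\mu(\beta)\int_0^\infty\beta e^{-\beta t}a(t)\,dt<\infty .
$$

By (11), the upper growth rate is at most $\max\{\lambda,m\}$. By Proposition 2, this maximum is at least $\lambda_\infty>m$, so it equals $\lambda$. Monotonicity gives the dependence on $\theta$, and Lemma 1 extends the result to all seeds. ∎

### B. When the cost matters

We now determine the parameters for which the cost lowers the growth rate.

**Theorem 2.** We have $\lambda<\alpha$ if and only if $\delta<\delta_c$ and $\theta>1/(1-\delta)$.

*Proof.* If $\delta\ge\delta_c$, then $\lambda=\alpha$ by Theorem 1 and Lemma 3.

Suppose that $\theta\le1/(1-\delta)$. A child of an open bacterium other than the root has resource level at least $1+\delta\theta\ge\theta$ at birth. So once the first child of the root opens, its branch grows without delays. Lemma 4 with $\beta=\alpha$ then gives $\lambda\ge g(\alpha)/\tau(\alpha)=\alpha$.

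Now suppose that $\delta<\delta_c$ and $\theta>1/(1-\delta)$. We show that lineages repeatedly pass through regions that are poor in resources, where they have to wait. Let $D_v\triangleq B_v-T_v$ be the accumulated delay. By (2), it is non-decreasing along lineages.

*Step 1: resources from outside a branch.* Choose $\beta>\beta_\delta$ with $\beta\tau(\alpha)<\kappa$, and define $A_v$ by (6) with $z=\delta$. Writing $w=u\wedge v$, set

$$
V_v\triangleq\sum_{u\not\succeq v}\delta^{d(u,v)}e^{\beta(B_v-B_w)}e^{-\beta(T_u-T_w)}.
$$

This variable is $\mathcal F_v$-measurable, and $V_\varnothing=0$. By (2), at a time $t\ge B_v$ the members outside the branch at $v$ contribute at most $V_ve^{\beta(t-B_v)}$ to $C_t(v)$. Also,

$$
V_{vi}\le\delta e^{\beta(B_{vi}-B_v)}(V_v+A_v). \tag{12}
$$

The function $r\mapsto-r\kappa+\psi(\alpha-r\beta)$ vanishes at $0$, where its derivative is $\beta\tau(\alpha)-\kappa<0$. We can therefore fix $r\in(0,1)$ with

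$$
s\triangleq r\beta<\alpha-m,\qquad \rho\triangleq\delta^r\mu(\alpha-s)<1 .
$$

Define

$$
p_n\triangleq E\sum_{|v|=n}e^{-\alpha T_v-sD_v},\qquad q_n\triangleq E\sum_{|v|=n}e^{-\alpha T_v-sD_v}V_v^r .
$$

Since $\mu(\alpha)=1$, the sequence $p_n$ is non-increasing. Since $B_{vi}-B_v=X_{vi}+D_{vi}-D_v$ and $A_v\ge1$, (12) gives

$$
e^{-sD_{vi}}V_{vi}^r\le\delta^re^{sX_{vi}}e^{-sD_v}(V_v^r+A_v).
$$

Hence $q_{n+1}\le\rho q_n+c_0p_n$, where $c_0=E[\Xi(\alpha-s)A_\varnothing]$ is finite by Lemmas 2 and 5. With $c_1=c_0/(1-\rho)$, iteration gives

$$
q_{n+k}\le c_1p_n+\rho q_n\qquad\text{for all }k\ge1. \tag{13}
$$

*Step 2: a bare path must wait.* Fix $Q>c_1/(1-\rho)$, and then $k\ge2$ such that

$$
\frac1{1-\delta}+\delta^{k-1}Q^{1/r}e^{2\beta}<\theta. \tag{14}
$$

Let $v_0=v$, and let $v_{j+1}$ be the first child of $v_j$. Let $\mathcal E_v$ be the event that $X_{v_j1}\le1/k$ and $X_{v_j2}>2$ for all $0\le j<k$. It is independent of $\mathcal F_v$, and its probability $\pi>0$ does not depend on $v$.

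On $\mathcal E_v\cap\{V_v^r\le Q\}$ we have $D_{v_k}\ge D_v+1$. Otherwise $O_{v_{k-1}}<B_{v_k}<B_v+2$. At time $O_{v_{k-1}}$, the branch at $v$ would then consist of the path $v_0,\ldots,v_{k-1}$ alone. The resource level of $v_{k-1}$ would be at most the left side of (14), so $v_{k-1}$ could not open.

On $\mathcal E_v$ we also have $T_{v_k}-T_v\le1$. Use the extra delay for $v_k$, and use $D_u\ge D_v$ for the other descendants $u$ of $v$ at that depth. With $b=\pi e^{-\alpha}(1-e^{-s})$, we obtain

$$
p_{n+k}\le p_n-b\,E\sum_{|v|=n}e^{-\alpha T_v-sD_v}\mathbf 1\{V_v^r\le Q\}\le(1-b)p_n+\frac bQq_n. \tag{15}
$$

*Step 3: conclusion.* Inequalities (15) and (13) bound $(p_{n+k},q_{n+k})$ by a non-negative $2\times2$ matrix applied to $(p_n,q_n)$. Its diagonal entries $1-b$ and $\rho$ are below $1$, and $b(1-\rho)>bc_1/Q$. So its spectral radius is below $1$, and $p_n$ decays exponentially.

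For small $\varepsilon>0$ we have $2(\alpha-\varepsilon)\ge s$. The Cauchy–Schwarz inequality and (3) then give

$$
E\sum_{|v|=n}e^{-(\alpha-\varepsilon)B_v}\le\mu(\alpha-2\varepsilon)^{n/2}\,p_n^{1/2}.
$$

This is summable in $n$ if $\varepsilon$ is small enough. By (11), $\lambda\le\alpha-\varepsilon$. ∎

*Remark 2.* Equation (5) has a simple reading. Without costs, the resource level of the root grows like $e^{\beta_\delta t}$, and a typical member lies at depth about $t/\tau(\alpha)$. At $\delta_c$, this growth exactly offsets the attenuation over that distance.

### C. Large costs

We next show that the speed $x$ becomes exact for large costs. The difficulty is that a member can open with help from another branch, which may itself have been helped. We trace this help backward in time and bound its total by Lemma 5.

**Proposition 3.** Let $y>x$. For all sufficiently large $\theta$, almost surely,
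$$\sup_v\,(|v|-yB_v)<\infty .$$

*Proof.* For small $\varepsilon>0$, set

$$
\kappa'=\kappa-\varepsilon,\qquad \omega=\frac{\beta_1}x-\varepsilon,\qquad \beta=\omega y-\frac\varepsilon2,\qquad \eta=\frac\varepsilon{2\kappa'} .
$$

Fix $\varepsilon$ so small that $\omega>0$, $\beta>\beta_1$ and $0<\eta\le y$. Since $\beta_1/x=2\kappa-\psi(\beta_1)$ and $\psi(\beta_1)\ge\kappa$, we have

$$
\omega\le\kappa',\qquad \kappa+\kappa'-\omega=\psi(\beta_1). \tag{16}
$$

Let $z=e^{-\psi(\beta_1)}$. Then $z\le\delta$ and $z\mu(\beta)<1$. Define $A_w$ by (6), take $J$ from Lemma 5, and put $\zeta=\eta/J$. None of these choices depends on $\theta$. Assume that

$$
\delta\theta>\frac2{\varepsilon\omega\zeta},
$$

and call $\Gamma_v\triangleq|v|-yB_v$ the *lead* of $v$.

*Step 1: a lead is inherited from an earlier member.* We claim that, for each $v$ with $|v|\ge2$, there is a $u$ with $B_u<B_v$ such that, for $w=u\wedge v$,

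$$
\Gamma_v\le\max\{\Gamma_w+\zeta A_w,\ \Gamma_u\}-\eta\big(|v|-|w|+B_v-B_w\big). \tag{17}
$$

Consider a $u$ with $B_u<B_v$ for which (17) fails. Write $a=|v|-|w|\ge1$, $b=|u|-|w|$ and $\Delta=B_v-B_w$. We have $\Gamma_v-\Gamma_w=a-y\Delta$ and $\Gamma_u-\Gamma_w\ge b-y\Delta$. A maximum is at least any weighted average, so

$$
a-y\Delta+\eta(a+\Delta)>\frac\omega{\kappa'}\zeta A_w+\Big(1-\frac\omega{\kappa'}\Big)(b-y\Delta).
$$

Multiplying by $\kappa'$, rearranging and using (16), we get

$$
\kappa(a+b)>\frac{\varepsilon a}2+\omega\zeta A_w+\psi(\beta_1)b+\beta\Delta .
$$

By (2), $\Delta\ge T_u-T_w$. Therefore

$$
\delta^{d(u,v)}\le e^{-\varepsilon a/2}\,e^{-\omega\zeta A_w}\,z^be^{-\beta(T_u-T_w)}.
$$

Suppose that (17) fails for every $u$ born before $v$. Sum first over the $u$ with a given $w$, using (6) and $Ae^{-\omega\zeta A}\le1/(\omega\zeta)$. Then sum over $w$. This gives

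$$
\sum_{u:\,B_u<B_v}\delta^{d(u,v)}\le\frac1{\omega\zeta}\sum_{a\ge1}e^{-\varepsilon a/2}\le\frac2{\varepsilon\omega\zeta}<\delta\theta .
$$

But the members present when the parent of $v$ opened contribute at least $\delta\theta$ to this sum. This contradiction proves the claim.

*Step 2: tracing the lead backward.* We show by induction on the order of birth that each $v$ lies in a rooted subtree $R_v$ with

$$
\Gamma_v\le1+\eta+\zeta\sum_{w\in R_v:\,B_w<B_v}A_w-\eta\|R_v\|. \tag{18}
$$

For $|v|\le1$, take $R_v=\{\varnothing,v\}$ and use $\eta\le y$.

For $|v|\ge2$, take $u$ and $w$ from (17). Let $R_v$ consist of the path from $w$ to $v$, together with $R_w$ if the first term attains the maximum, and with $R_u$ otherwise. Both $R_w$ and $R_u$ contain $w$. By (2), adding the path increases the length by at most $|v|-|w|+B_v-B_w$, which is covered by the last term of (17). In the first case, $A_w$ is absent from the sum in (18) for $w$, and present in the sum for $v$. So (18) holds in both cases.

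It follows that $\Gamma_v\le1+\eta+\zeta\sup_R(\sum_{w\in R}A_w-J\|R\|)$, which is finite by Lemma 5. ∎

This identifies the growth rate for large costs and, below $\delta_c$, the speed at which the diameter grows.

**Theorem 3.** For every $\delta\in(0,1)$,
$$\lim_{\theta\to\infty}\lambda(\theta,\delta,h)=\lambda_\infty .$$
Moreover, let $\delta<\delta_c$ and $y>x$. For all sufficiently large $\theta$ and every seed, almost surely,
$$2x\le\liminf_{t\to\infty}\frac{\operatorname{diam}\mathcal M_t}t\le\limsup_{t\to\infty}\frac{\operatorname{diam}\mathcal M_t}t\le2y .$$

*Proof.* Let $y>x$, and take $\theta$ as in Proposition 3. Almost surely, every $v\in\mathcal M_t$ has $T_v\le t$ and $|v|\le yt+O(1)$. By (3), the series

$$
\sum_v(1+|v|)^{-2}e^{-\beta_2T_v-\psi(\beta_2)|v|}
$$

has finite mean, so it is almost surely finite. Since $\psi(\beta_2)\ge0$, each member of $\mathcal M_t$ contributes at least $\exp(-(\beta_2+y\psi(\beta_2))t-O(\log t))$ to it. Hence $\lambda\le\beta_2+y\psi(\beta_2)$. This bound tends to $\lambda_\infty$ as $y\downarrow x$, and Theorem 1 gives $\lambda\ge\lambda_\infty$.

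The upper bound on the diameter follows from the bound on depths. The lower bound follows from Proposition 2 and Lemma 3. ∎

### D. Finite populations

Finally, we return to the game of Section III-A, started from the empty network. If $\theta>1$, no singleton is open, so the first seed must be built by low type bacteria. This has positive probability exactly when the center of a star of $K(L)$ low types is open.

**Theorem 4.** Let $\theta>1$, and fix $K(L)$ with $f(L)\big(1+\delta(K(L)-1)\big)\ge c(H)$. Condition on convergence to a stable network. Let $N_K$ be the number of meetings from the first appearance of an open bacterium until the network is stable. Then, as $K\to\infty$,
$$\frac{N_K}{K\log K}\to\frac1\lambda\qquad\text{in probability.}$$

*Proof.* Up to a null event, the network converges if and only if some bacterium opens. Restart time at that moment. There is exactly one seed, all high types are singleton, and the low types are in one of finitely many configurations. We may fix this configuration. Fix also $\varepsilon\in(0,1)$.

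*Lower bound.* Let $t^-=(1-\varepsilon)\log K/\lambda$. Until a low type singleton links, only the seeded colony changes, and it is dominated by a colony process. By Theorem 1, with probability tending to $1$ that process has at most $K^{1-\varepsilon/2}$ members at time $t^-$.

High type singletons refuse low type singletons. So, while the size bound holds, low type singletons link at total rate $O(K^{-\varepsilon/2})$. With probability tending to $1$, none of them links before $t^-$, and there are only $o(K)$ links at time $t^-$.

*Upper bound.* While $S\ge K(L)/\varepsilon$, each open $v$ recruits high types at rate at least $(1-\varepsilon)h(\deg v)$. Low type recruits only increase degrees and resource levels. So the seeded colony dominates a colony process run at speed $1-\varepsilon$.

By Theorem 1, with probability tending to $1$ this process exceeds $K$ members by time $(1+\varepsilon)\log K/((1-\varepsilon)\lambda)$. Hence $S<K(L)/\varepsilon$ by then. An open bacterium absorbs the remaining singletons at rate at least $1$, so the expected remaining time is at most $K(L)/\varepsilon$.

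*Counting meetings.* Since $\varepsilon$ is arbitrary, the duration is $(1+o(1))\log K/\lambda$ in probability. Meetings occur at rate $\sum_vh(\deg v)-1$. This rate is always between $K-1$ and a constant times $K$, and it is $(1+o(1))K$ up to time $t^-$. Its integral is therefore $(1+o(1))K\log K/\lambda$ in probability. The number $N_K$ is a unit rate Poisson process evaluated at this integral, so the law of large numbers gives the result. ∎

## VI. Illustrative Results

We evaluate the formulas for the mechanisms $h(k)=1+mk$ simulated in [2]. A clock then has mean intensity $(1+m)e^{mt}$, so

$$
\mu(\beta)=\frac{1+m}{\beta-m},\qquad \tau(\beta)=\frac1{\beta-m},\qquad \alpha=1+2m,\qquad \beta_\delta=m+(1+m)\delta .
$$

Equation (5) becomes

$$
\delta_c\,e^{\delta_c}=e^{-m/(1+m)}.
$$

Thus $\delta_c\approx0.567$ for $m=0$ and $\delta_c\approx0.405$ for $m=1$. As $m\to\infty$, $\delta_c$ decreases to about $0.278$. Stronger linear signaling enlarges the range in which the cost has no effect on the growth rate. The default value $\delta=0.8$ of [2] lies in this range for every $m$.

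For $m=0$, (4) gives $\beta_1=\min\{e\delta^2,\delta\}$. Hence $x=e\delta^2$ for $\delta\le1/e$, and $x=\delta/\kappa$ otherwise. If $x\le1$, then $\beta_2=x$ and $\lambda_\infty=x(1-\log x)$. This proves (1).

For $m=1$, we have $g(\beta_\delta)-2\kappa=1+1/(2\delta)-\kappa>0$ for every $\delta$. Hence $x=(1+2\delta)/\kappa$, and $\lambda_\infty=1+x(1+\log(2/x))$ for $\delta<\delta_c$.

By Theorems 1 and 3, $\alpha/\lambda_\infty$ is the supremum, over all costs, of the factor by which the growth rate is reduced. Table I lists some values.

**Table I.** The largest possible slowdown $\alpha/\lambda_\infty$, computed from the formulas above.

| $\delta$ | 0.05 | 0.1 | 0.2 | 0.3 | 0.5 | 0.6 |
|---|---|---|---|---|---|---|
| $m=0$ | 24.56 | 7.99 | 2.86 | 1.70 | 1.04 | 1 |
| $m=1$ | 1.51 | 1.35 | 1.16 | 1.04 | 1 | 1 |

## VII. Conclusion and Future Work

For complete information and concave signaling, we determined when the cost lowers the exponential growth rate of a recruiting micro-colony, and we computed the limit of this rate for large costs. Within the model, a large cost can prevent a seed from forming, but it cannot bring the growth rate of a seed below $\lambda_\infty$. For $\delta\ge\delta_c$ it does not lower the rate at all.

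These results concern long-run rates, and leave room for an initial lag that grows with the cost. The size of this lag remains open, as does the exact value of $\lambda$ for finite $\theta>1/(1-\delta)$ and $\delta<\delta_c$. The incomplete information setting, in which links can break and monotonicity is no longer available, is also open.
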